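\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Exact thresholds and finite convergence]{The semidefinite hierarchy for containment of spectrahedra: exact thresholds and finite convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
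Kellner, Theobald, and Trabandt introduced a hierarchy of moment relaxations for deciding whether one spectrahedron lies in another. They showed that it converges if the inner spectrahedron is bounded, and that its first step succeeds if the associated linear map is completely positive.

We determine what each step guarantees under each intermediate degree of positivity. For $d$-positive maps into $l\times l$-matrices, we find the least multiple of the normalized trace whose addition always makes step $t$ succeed. It has order $(l-d)^2/((t+l-d)(t+d))$, and for even $t$ it is given by a zero of a Jacobi polynomial. Moreover, for every nonempty inner spectrahedron, bounded or not, the hierarchy is exact after finitely many steps for all outer pencils outside a hypersurface.
\end{abstract}

\maketitle

\section{Introduction}

The difficulty of deciding whether one convex set lies in another depends on how the sets are presented (see Freund and Orlin \cite{FO} for polytopes and balls). Here both sets are given by linear matrix inequalities. Write $\sym_k$ for the real symmetric $k\times k$-matrices. A \emph{linear pencil} of size $k$ is an expression $A(x)=A_0+x_1A_1+\dots+x_nA_n$ with $A_i\in\sym_k$, and its \emph{spectrahedron} is
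\[
 S_A=\{x\in\R^n : A(x)\succeq0\}.
\]
For a second pencil $B(x)$ of size $l$, deciding $S_A\subseteq S_B$ is co-NP-hard \cite{BN,KTT0}. If $S_A\ne\emptyset$, containment amounts to positivity of a linear map $\widehat\Phi_{AB}$ between matrix spaces, and complete positivity of this map is a tractable sufficient condition \cite{HKM,KTT0}.

Kellner, Theobald, and Trabandt \cite{KTT} introduced semidefinite lower bounds $\mu_2\le\mu_3\le\cdots$ for
\[
 \mu=\inf\{\lambda_{\min}(B(x)) : x\in S_A\},
\]
so that $\mu_t\ge0$ certifies containment. Their main results are that $\mu_t\to\mu$ if $S_A$ is bounded \cite[Theorem 3.3]{KTT}, and that the complete positivity criterion implies $\mu_2\ge0$ \cite[Theorem 4.8]{KTT}. They ask how the success of step $t$ is related to $(k+2-t)$-positivity \cite[Remark 4.10]{KTT}.

The complete positivity criterion has since been analyzed in depth. Helton, Klep, McCullough, and Schweighofer \cite{HKMS} found its exact loss for the cube, and Fritz, Netzer, and Thom \cite{FNT} studied when it is lossless. Aubrun et al.\ \cite{ADMPR} determined how far a $d$-positive map into a matrix algebra can be from a completely positive one. These results do not address the higher steps. For those, the effective Positivstellensatz of Huang \cite{Huang} gives a polynomial rate that depends on the constraints (see \cite{BGH,ZG} for recent sharp degree bounds under scalar constraints). Huang and Nie \cite{HN} proved finite convergence under nondegeneracy, strict complementarity and second order conditions, and Kellner and Theobald \cite{KT} did so for a related hierarchy for polytopes. The convergence results just mentioned concern compact sets. In the unbounded case one usually changes the hierarchy, for instance by homogenization \cite{HNY}.

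\medskip
\noindent{\bf Main contributions.}
1. For all $l,d,t$ we find the smallest number $\eps(l,d,t)$ such that step $t$ certifies $B+\eps(l,d,t)\frac{\tr B}{l}I_l\succeq0$ on $S_A$ whenever $\widehat\Phi_{AB}$ is $d$-positive (Theorem~\ref{thm:threshold}). No assumption on $n$, $k$ or the shape of $S_A$ is made. Both main results of \cite{KTT} appear as end cases, $d=l$ and $d=1$.

2. Up to absolute constants, this threshold and the worst-case error of the unperturbed hierarchy both equal
\[
 \frac{(l-d)^2}{(t+l-d)(t+d)}
\]
(Proposition~\ref{prop:value} and Corollary~\ref{cor:gap}).

3. For every pencil $A$ with $S_A\neq\emptyset$, and all $B$ outside a hypersurface, $\mu_t=\mu$ for some finite $t$ (Theorem~\ref{thm:finite}). The set $S_A$ may be unbounded, and $A$ may be arbitrarily degenerate. For comparison, the nondegeneracy condition of \cite{HN} fails at every vertex of a polytope given by a diagonal pencil with $n\ge2$.

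4. The hypersurface cannot be omitted, and $(k+2-t)$-positivity does not imply success of step $t$ for any $t$ (Proposition~\ref{prop:example}).

\medskip
The sufficiency half of Theorem~\ref{thm:threshold} averages an optimally chosen polynomial over the orthogonal group. This idea, and the appearance of Jacobi zeros, go back to the analysis of symmetric extensions by Navascu\'es, Owari, and Plenio \cite{NOP}; see also Fang and Fawzi \cite{FF}, and \cite{PPT} for recent optimal orders in that setting. Those results correspond to $d=1$. Averaging is applied to $d$-positive maps, without a hierarchy, in \cite{ADMPR}. What we add is the joint dependence on $d$ and $t$, and the proof that the constant is exact although the hierarchy may also use multipliers depending on $x$. We do not treat the second, sum-of-squares hierarchy of \cite[Section 3.3]{KTT}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:threshold} determines the threshold, Section~\ref{sec:conv} treats convergence, and Section~\ref{sec:ex} contains examples.

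\section{Preliminaries}\label{sec:prelim}

Throughout, $S_A\ne\emptyset$ and $l,t\ge2$. Let $\T$ be the unit sphere of $\R^l$ and $\sigma$ its uniform probability measure. We write $\R[x,z]_m$ for the polynomials of degree at most $m$ in $x$ and $z=(z_1,\dots,z_l)$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A pencil is \emph{homogeneous} if its constant term is zero.

\subsection{The semidefinite hierarchy}
Let $\LL_t(A)$ be the set of linear functionals $L$ on $\R[x,z]_{2t}$ with $L(1)=1$ and
\begin{align}
 L(q^2)&\ge0 &&\text{for } q\in\R[x,z]_t,\label{eq:L1}\\
 L(p^TA(x)p)&\ge0 &&\text{for } p\in\R[x,z]_{t-1}^k,\label{eq:L2}\\
 L((1-|z|^2)g)&=0 &&\text{for } g\in\R[x,z]_{2t-2}.\label{eq:L3}
\end{align}
The $t$-th relaxation has the value
\[
 \mu_t(B)=\mu_t(A,B)=\inf\{L(z^TB(x)z) : L\in\LL_t(A)\}.
\]
This is $\mu_{\rm mom}(t)$ of \cite{KTT} with the radii $r=R=1$. Other radii are discussed in Section~\ref{sec:annulus}. Point evaluations show that $\mu_t(B)\le\mu(B)$. Adding $\lambda I_l$ to $B$ adds $\lambda$ to both values. By \eqref{eq:L2}, the point $L(x)=(L(x_1),\dots,L(x_n))$ lies in $S_A$.

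\subsection{Degrees of positivity}

\begin{definition}
A pair of pencils $(A,B)$ is \emph{$d$-positive} if, for all $X_0,\dots,X_n\in\sym_d$,
\[
 X_0\succeq0\ \text{ and }\ \sum_{i=0}^nX_i\otimes A_i\succeq0
 \quad\Longrightarrow\quad \sum_{i=0}^nX_i\otimes B_i\succeq0 .
\]
\end{definition}

For linearly independent $A_1,\dots,A_n$, this is $d$-positivity of the map $\widehat\Phi_{AB}$ sending $1\oplus A_0$ to $B_0$ and $0\oplus A_i$ to $B_i$. A pair is $1$-positive if and only if $S_A\subseteq S_B$; to handle $X_0=0$, add a small multiple of $(1,\bar x)$ with $\bar x\in S_A$. An $l$-positive pair is $d$-positive for all $d$, that is, completely positive, because every vector of $\R^d\otimes\R^l$ has rank at most $l$.

\begin{lemma}\label{lem:basic}
Let $(A,C)$ be $d$-positive, with $C$ of any size $m$, and let $L$ satisfy \eqref{eq:L1} and \eqref{eq:L2}. Then $L((Vp)^TC(x)Vp)\ge0$ for all $p\in\R[x,z]^d_{t-1}$ and $V\in\R^{m\times d}$.
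\end{lemma}

\begin{proof}
Put $X_0=L(pp^T)$ and $X_i=L(x_ipp^T)$. Then $X_0\succeq0$ by \eqref{eq:L1}, and $\sum_iX_i\otimes A_i=L(pp^T\otimes A)\succeq0$ by \eqref{eq:L2}. Hence $L(pp^T\otimes C)\succeq0$. Evaluate this form at the stacked columns of $V$.
\end{proof}

\subsection{Real algebraic geometry}
We use semialgebraic choice, the dimension formula for fibers, and the fact that a semialgebraic map on an open set is $C^\infty$ outside a closed semialgebraic set of smaller dimension \cite{BCR}. We also need a special case of Scheiderer's local-global principle.

\begin{prop}[\cite{Sch}, {\cite[Theorem 9.5.3]{Mar}}]\label{prop:sch}
Let $s\in\R[z]$ be nonnegative on $\T$, and suppose that $s|_\T$ has positive definite Hessian at each of its zeros. Then $s$ is a sum of squares modulo $1-|z|^2$.
\end{prop}

\section{Positivity of matrix maps and the relaxation order}\label{sec:threshold}

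For $1\le d\le l$, split $z=(z',z'')$ with $z'\in\R^d$, and define
\begin{equation}\label{eq:theta}
 \theta=\theta(l,d,t)=\max\Big\{\int(p^Tz')^2\,d\sigma\ :\ p\in\R[z]_{t-1}^d,\ \int|p|^2\,d\sigma=1\Big\}.
\end{equation}
This number is nondecreasing in $t$. Taking $p$ proportional to $z'$ gives $1\ge\theta\ge\frac{d+2}{l+2}>\frac1l$. Put
\[
 \eps(l,d,t)=\frac{1-\theta}{\theta-1/l},\qquad
 \tau_B(x)=\frac{\tr B(x)}{l},\qquad B^\eta=B+\eta\,\tau_BI_l .
\]

\begin{thm}\label{thm:threshold}
For $1\le d\le l$ and $\eta\ge0$, the following are equivalent.
\begin{enumerate}
\item $\eta\ge\eps(l,d,t)$.
\item $\mu_t(A,B^\eta)\ge0$ for every $d$-positive pair $(A,B)$ with $B$ of size $l$.
\item $\mu_t(A,B^\eta)\ge0$ for every such pair for which $S_A$ is bounded and has interior points.
\end{enumerate}
\end{thm}

Since $\eps(l,l,t)=0$, the case $d=l$ says that complete positivity implies $\mu_2\ge0$. For $d<l$ the threshold is as follows.

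\begin{prop}\label{prop:value}
Let $a=l-d\ge1$.
\begin{enumerate}
\item For even $t$, $\theta(l,d,t)$ is the largest zero of the Jacobi polynomial $s\mapsto P_{t/2}^{(a/2-1,\,d/2)}(2s-1)$.
\item For all $t$,
\[
 \frac1{16}\,\frac{a^2}{(t+a)(t+d)}\ \le\ \eps(l,d,t)\ \le\ 16\,\frac{a^2}{(t+a)(t+d)} .
\]
\end{enumerate}
\end{prop}

\subsection{Sufficiency of the threshold}\label{sec:suff}

\begin{proof}[Proof (of Theorem~\ref{thm:threshold}, $(1)\Rightarrow(2)$)]
Let $p$ be optimal in \eqref{eq:theta}, and pad it with zeros to $\bar p\in\R[z]^l$. For $U\in O(l)$ put $p_U(z)=U\bar p(U^Tz)$, and average with respect to Haar measure:
\[
 K(z)=\int_{O(l)}p_U(z)p_U(z)^T\,dU .
\]
Then $K(Uz)=UK(z)U^T$ for all $U\in O(l)$. In particular, $K(z)$ commutes with the stabilizer of $z$, and so $K(z)=\alpha zz^T+\beta I_l$ on $\T$ with constants $\alpha,\beta$. On $\T$ we have $\tr K(z)=1$ and $z^TK(z)z=\theta$. Therefore
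\[
 \alpha=\frac{l\theta-1}{l-1}>0,\qquad \beta=\frac{1-\theta}{l-1},\qquad \frac{l\beta}{\alpha}=\eps(l,d,t).
\]
The entries of $K-\alpha zz^T-\beta I_l$ have degree at most $2t-2$ and vanish on $\T$, so they are multiples of $1-|z|^2$.

Let $L\in\LL_t(A)$. Lemma~\ref{lem:basic}, with $V$ the first $d$ columns of $U$, gives $L(p_U^TBp_U)\ge0$. Averaging and using \eqref{eq:L3}, we obtain
\[
 0\le L(\langle K,B\rangle)=\alpha\big(L(z^TBz)+\eps(l,d,t)L(\tau_B)\big).
\]
The same lemma with constant $p$ gives $L(\tau_B)\ge0$. Hence $L(z^TB^\eta z)\ge0$.
\end{proof}

\subsection{Necessity of the threshold}
The implication $(2)\Rightarrow(3)$ is trivial, and $(3)\Rightarrow(1)$ needs two lemmas. The first shows that multipliers depending on $x$ do not help at the apex of a cone. It is a dual form of the familiar stability of quadratic modules on sets containing an open cone \cite{PS}.

\begin{lemma}\label{lem:extend}
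Let $A,B$ be homogeneous, with $A(\bar x)\succ0$ for some $\bar x$. Let $\Lambda$ be a linear functional on the space of polynomial functions $\sum_{i=1}^nx_ig_i(z)$ on $\R^n\times\T$. Suppose that $\Lambda(z^TBz)<0$ and that $\Lambda(p^TAp)\ge0$ for all $p\in\R[z]^k_{t-1}$. Then $\mu_t(A,B)=-\infty$, and $\mu_t(A\oplus(1-\ell),B)<0$ for every linear form $\ell(x)$.
\end{lemma}

\begin{proof}
We regard polynomials as functions on $\R^n\times\T$, so that \eqref{eq:L3} is automatic. Let $\nu$ be the product of $\sigma$ and the uniform probability measure on a ball around $\bar x$ on which $A\succ0$. After adding a small multiple of $\nu$ to $\Lambda$, we may assume $\Lambda(p^TAp)>0$ for all $p\in\R[z]_{t-1}^k$ that are nonzero on $\T$.

Put $L_1=\Lambda$ and $L_j=\int\cdot\,d\nu$ for $j\ne1$. Write $g_j$ for the part of $g$ that is homogeneous of degree $j$ in $x$. For $M>0$ define
\[
 L(g)=\sum_{j\ge0}M^{j(j-1)}L_j(g_j).
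\]
Then $L(1)=1$. For $\tilde q=\sum_jM^{-j(2j-1)}q_j$ and $\tilde p=\sum_jM^{-j(2j+1)}p_j$ we have
\begin{align*}
 L(\tilde q^2)&=\sum_{i,j}M^{-(i-j)^2}L_{i+j}(q_iq_j),\\
 L(\tilde p^TA\tilde p)&=\sum_{i,j}M^{-(i-j)^2}L_{i+j+1}(p_i^TAp_j).
\end{align*}
These are quadratic forms in $q$ and $p$, of degrees at most $t$ and $t-1$. As $M\to\infty$ they tend to the sums over $i=j$, which are positive definite. So for large $M$ the forms in \eqref{eq:L1} and \eqref{eq:L2} are positive definite.

For $s>0$, the functional $g\mapsto L(g(sx,z))$ lies in $\LL_t(A)$ and has objective value $s\Lambda(z^TBz)$. Letting $s\to\infty$ proves the first claim. For small $s$, definiteness gives $L(q^2(1-s\ell))\ge0$ for all $q$ of degree at most $t-1$. The functional then lies in $\LL_t(A\oplus(1-\ell))$, which proves the second claim.
\end{proof}

The second lemma approximates the universal $d$-minimal operator system of Xhabli \cite{Xh} by a finite pencil. The variables are now the entries of a matrix $Y\in\sym_l$. A \emph{frame} is a matrix $V\in\R^{l\times d}$ with $V^TV=I_d$.

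\begin{lemma}\label{lem:net}
For every $\delta>0$ there is a finite set $\mathcal N$ of frames such that
\[
 A(Y)=\bigoplus_{V\in\mathcal N}V^TYV,\qquad B(Y)=Y+\delta\tr(Y)I_l
\]
form a $d$-positive pair, and $|Y_{ij}|\le\tr Y$ on $S_A$.
\end{lemma}

\begin{proof}
Choose $\mathcal N$ so that every frame is within $\delta/(2l)$ of $\mathcal N$ in operator norm, and so that each of the vectors $e_i$ and $e_i\pm e_j$ lies in the range of some $V\in\mathcal N$.

Substitute matrices $Y_{ij}=Y_{ji}\in\sym_d$ for the variables, and put $\mathbf Y=\sum_{i,j}Y_{ij}\otimes e_ie_j^T$ and $T=\sum_iY_{ii}$. Assume $(I\otimes V)^T\mathbf Y(I\otimes V)\succeq0$ for all $V\in\mathcal N$. Then $Y_{ii}\succeq0$ and $\pm2Y_{ij}\preceq Y_{ii}+Y_{jj}$, so $\pm Y_{ij}\preceq T$. For scalars this is the last assertion.

We must show $\mathbf Y+\delta T\otimes I\succeq0$. By adding a small multiple of the identity to $\mathbf Y$ and passing to the limit, we may assume $T\succ0$. After a congruence by $T^{-1/2}\otimes I$ we may assume $T=I$. Then $\|Y_{ij}\|\le1$ and $\|\mathbf Y\|\le l$. It follows that $(I\otimes V)^T\mathbf Y(I\otimes V)\succeq-\delta I$ for every frame $V$. Each vector of $\R^d\otimes\R^l$ lies in the range of some $I\otimes V$, so $\mathbf Y\succeq-\delta I$.
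\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:threshold}, $(3)\Rightarrow(1)$)]
Let $\eta<\eps(l,d,t)$, and take $(A,B)$ from Lemma~\ref{lem:net}. Note that $A(I_l)\succ0$. Put
\[
 Y(z)=\theta I_l-zz^T,\qquad \Lambda(g)=\int g(Y(z),z)\,d\sigma .
\]
By \eqref{eq:theta} and rotation invariance, every frame $V$ and every $p\in\R[z]^d_{t-1}$ satisfy
\begin{equation}\label{eq:key}
 \int p^TV^TY(z)Vp\,d\sigma=\int\big(\theta|p|^2-(p^TV^Tz)^2\big)\,d\sigma\ge0 .
\end{equation}
Summing over the blocks of $A$ gives the positivity hypothesis of Lemma~\ref{lem:extend}. As $\delta\to0$,
\[
 \Lambda(z^TB^\eta z)\to\theta-1+\eta(\theta-1/l)<0 .
\]
So for small $\delta$ the pencil $A'=A\oplus(1-\tr Y)$ satisfies $\mu_t(A',B^\eta)<0$. The pair $(A',B)$ is $d$-positive, and $S_{A'}$ is bounded with interior point $I_l/(2l)$. Thus (3) fails.
\end{proof}

\subsection{The size of the threshold}

\begin{proof}[Proof (of Proposition~\ref{prop:value})]
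To (1): Let $t=2N$. The law $\rho$ of $s=|z'|^2$ has density proportional to $s^{d/2-1}(1-s)^{a/2-1}$ on $[0,1]$. The stated polynomial $P(s)$ is the $N$-th orthogonal polynomial for $s\,d\rho$. Let $s_1<\dots<s_N$ be its zeros. The Gauss--Radau rule for $\rho$ has nodes $0,s_1,\dots,s_N$ and positive weights, and it is exact up to degree $2N$.

Let $p\in\R[z]^d_{t-1}$. On $\T$, the average of $|p|^2$ over $O(d)\times O(a)$ is a polynomial $g(s)$ of degree at most $2N-1$ that is nonnegative on $[0,1]$. By Cauchy--Schwarz and the quadrature rule,
\[
 \int(p^Tz')^2d\sigma\le\int sg\,d\rho\le s_N\int g\,d\rho=s_N\int|p|^2d\sigma .
\]
Equality holds for $p=z'P(s)/(s-s_N)$, which has degree $t-1$ in $z$.

\smallskip\noindent
To (2), upper bound: Let $m=2N$ with $N=\lfloor t/2\rfloor$, so that $\theta\ge s_N$. In the variable $w=1-s$, the polynomial $P$ is proportional to
\[
 {}_2F_1(-N,N+l/2;a/2;w)=1-b_1w+b_2w^2-\cdots
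\]
\cite[(4.21.2)]{Sz}, where
\[
 b_1=\frac{m(m+l)}{2a},\qquad \frac{2b_2}{b_1}=\frac{(m-2)(m+l+2)}{2(a+2)} .
\]
Its zeros $w_i=1-s_i$ are positive. The Euler--Rayleigh estimate gives
\[
 \frac1{1-\theta}\ge\frac{\sum_iw_i^{-2}}{\sum_iw_i^{-1}}=b_1-\frac{2b_2}{b_1}=\frac{m(m+l)+a(l+2)}{a(a+2)} .
\]
Now use $1/\eps=(1-1/l)/(1-\theta)-1$, together with $a\le l-1$ and $m(m+l)\ge8$:
\[
 \frac{a(a+2)}{\eps}\ge\Big(1-\frac1l\Big)m(m+l)-\frac{2a}l+a(d-1)\ge\frac38m(m+l)+a(d-1).
\]
Since $t\le m+1$,
\[
 (t+a)(t+d)\le(m+2)(m+l)+a(d-1)\le2m(m+l)+a(d-1).
\]
Hence $a(a+2)/\eps\ge\frac3{16}(t+a)(t+d)$, and the bound follows from $a(a+2)\le3a^2$.

\smallskip\noindent
To (2), lower bound: Even and odd polynomials are orthogonal for both forms in \eqref{eq:theta}. So some optimal $p$ is even or odd, and after multiplying its terms by powers of $|z|^2$ it is homogeneous. From $\theta\le\int|p|^2|z'|^2d\sigma$ we get
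\[
 \eps\ge\frac{1-\theta}\theta\ge\frac{\int|p|^2|z''|^2d\sigma}{\int|p|^2|z'|^2d\sigma}.
\]
By homogeneity, we may replace $\sigma$ in this ratio by the standard Gaussian measure. Normalize $\|p\|=1$ in the Gaussian $L^2$-space. There $z_i=\partial_i+\partial_i^*$ and $\|\partial_i^*p\|^2=\|\partial_ip\|^2+1$, and the Hermite expansion shows $\sum_i\|\partial_ip\|^2\le t$. By the triangle inequality, the denominator is at most $(\sqrt{t+d}+\sqrt t)^2\le4(t+d)$. With $v=\sum_{i>d}\|\partial_ip\|^2\le t$, the numerator is at least $(\sqrt{v+a}-\sqrt v)^2\ge a^2/(4(t+a))$.
\end{proof}

The threshold also governs the error of the unperturbed hierarchy.

\begin{cor}\label{cor:gap}
Let $\Gamma(l,d,t)$ be the supremum of $-\mu_t(A,B)$ over all $d$-positive pairs with $B$ of size $l$ and $\tau_B\le1$ on $S_A$. Then
\[
 \eps(l,d,2t-1)\le\Gamma(l,d,t)\le\eps(l,d,t).
\]
In particular, $\Gamma(l,d,t)$ lies between $\frac1{64}$ and $16$ times $\frac{(l-d)^2}{(t+l-d)(t+d)}$. The lower bound already holds for bounded $S_A$.
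\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:threshold} and $L(\tau_B)=\tau_B(L(x))\le1$.

For the lower bound, take $(A,B)$ from Lemma~\ref{lem:net} and use the inner pencil $A\oplus(1-\tau_B)$. Let $\theta=\theta(l,d,2t-1)$ and $Y(z)=c(\theta I_l-zz^T)$, where $1/c=(1+l\delta)(\theta-1/l)$. Then $\tau_B(Y(z))=1$ on $\T$. Substituting $Y(z)$ at most doubles degrees, so by \eqref{eq:key} the functional $L(g)=\int g(Y(z),z)\,d\sigma$ is feasible at step $t$. As $\delta\to0$, its value $L(z^TBz)$ tends to $-\eps(l,d,2t-1)$.
\end{proof}

\section{Convergence without boundedness}\label{sec:conv}

Fix $A$, and let $\EE=\sym_l^{n+1}$ be the space of outer pencils. The function $\mu:\EE\to[-\infty,\infty)$ is concave and semialgebraic. Hence
\[
 \DD=\{B\in\EE:\mu(B)>-\infty\}
\]
is a convex semialgebraic cone. Outside $\DD$ we have $\mu_t=\mu=-\infty$.

The interior of $\DD$ contains every $B$ with $\sum_{i\ge1}v_iB_i\succ0$ for all nonzero recession directions $v$ of $S_A$. Indeed, this condition is open, and it forces $B\succ0$ on $S_A$ outside a compact set. Thus $\DD=\EE$ if $S_A$ is bounded, and $\inter\DD\ne\emptyset$ if $S_A$ contains no line. Lines can be factored out beforehand by \cite[Proposition 2.2]{KTT}.

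\subsection{Asymptotic convergence}
Put $\eps_t=\eps(l,1,t)$. By Proposition~\ref{prop:value}, $\eps_t\le16\,l^2/t^2$.

\begin{thm}\label{thm:rate}
Every $B\in\EE$ satisfies
\[
 \mu\big(B+\eps_t(B-\tau_BI_l)\big)\le\mu_t(B)\le\mu(B).
\]
In particular, $\mu(B)-\mu_t(B)=O(t^{-2})$ for each $B\in\inter\DD$, so convergence can fail only on the boundary of $\DD$. If $S_A$ is bounded, then
\[
 \mu(B)-\mu_t(B)\le\eps_t\Big(\max_{S_A}\tau_B-\mu(B)\Big).
\]
\end{thm}

\begin{proof}
Suppose that $\lambda=\mu(B+\eps_t(B-\tau_BI_l))$ is finite, and put $C=B+\eps_t(B-\tau_BI_l)-\lambda I_l$. Then $(A,C)$ is $1$-positive and $C^{\eps_t}=(1+\eps_t)(B-\lambda I_l)$. Theorem~\ref{thm:threshold} gives $\mu_t(B)\ge\lambda$. The rate follows because $\mu$ is locally Lipschitz on $\inter\DD$. For the last claim, apply Theorem~\ref{thm:threshold} to $B-\mu(B)I_l$ and use $L(x)\in S_A$.
\end{proof}

\subsection{Finite convergence}

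\begin{thm}\label{thm:finite}
Let $A$ be any linear pencil with $S_A\ne\emptyset$. There is a nonzero polynomial $\Delta$ on $\EE$ such that each $B$ with $\Delta(B)\ne0$ satisfies
\[
 \mu_t(B)=\mu(B)\qquad\text{for all sufficiently large }t .
\]
If this value is finite, then for large $t$ the relaxation has an optimal solution, and every optimal $L$ satisfies $\lambda_{\min}(B(L(x)))=\mu_t(B)$.
\end{thm}

Since $\mu_t\le\mu\le\lambda_{\min}(B(L(x)))$ always holds, the last equality is a stopping test. If containment fails, it exhibits $L(x)$ as a point of $S_A\setminus S_B$. The theorem gives no bound on the order needed.

We prepare the proof. Let $\VV$ be the space of affine functions on $\R^n$, and $\VV_+$ the cone of those that are nonnegative on $S_A$. By Lemma~\ref{lem:basic}, appending elements of $\VV_+$ to $A$ as diagonal blocks does not change $\LL_t(A)$. We append the constant $1$ and, with both signs, equations for the affine hull of $S_A$. Then
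\begin{equation}\label{eq:dual}
 \VV_+=\{\langle Y,A(x)\rangle : Y\succeq0\}.
\end{equation}
Indeed, within its affine hull, $S_A$ is defined by a strictly feasible compression $V^TA(x)V$ \cite[Corollary 5]{RG}. Semidefinite duality writes each element of $\VV_+$ on that hull as a nonnegative constant plus $\langle Y,V^TAV\rangle$ with $Y\succeq0$. The appended blocks account for the constant and for the remainder, which vanishes on the hull.

Let $h(c)=\inf_{x\in S_A}c^Tx$, and let $D\subseteq\R^n$ be the interior of $\{h>-\infty\}$. On $D$ the concave function $h$ is locally Lipschitz, and the infimum is attained. By \eqref{eq:dual} there are semialgebraic maps $\xi:D\to S_A$ and $U:D\to\R^{k\times k}$ with
\begin{equation}\label{eq:select}
 c^T\xi(c)=h(c),\qquad c^Tx-h(c)=\langle U(c)U(c)^T,A(x)\rangle .
\end{equation}
Choose an open semialgebraic set $\Omega\subseteq D$, with $\dim(D\setminus\Omega)<n$, on which $h$ and $U$ are smooth.

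For $B\in\inter\DD$ and $z\in\T$ put $c_B(z)=(z^TB_iz)_{i=1}^n$. This point lies in $D$, because $B+(c^Tx)I_l\in\DD$ for all small $c$. So
\[
 F_B(z)=\min_{x\in S_A}z^TB(x)z=z^TB_0z+h(c_B(z))
\]
is continuous on $\T$, and its minimum is $\mu(B)$. Call $B\in\inter\DD$ \emph{regular} if $F_B$ has a minimizer $z^*$ such that, for some $\kappa>0$,
\begin{equation}\label{eq:regular}
 c_B(z^*)\in\Omega\quad\text{and}\quad F_B\ge\mu(B)+\kappa\gamma\ \text{ on }\T,
\end{equation}
where $\gamma(z)=1-(z^Tz^*)^2$. The next lemma is in the spirit of the genericity results of Bolte, Daniilidis, and Lewis \cite{BDL}.

\begin{lemma}\label{lem:generic}
The pencils in $\inter\DD$ that are not regular lie in a semialgebraic set of dimension less than $\dim\EE$.
\end{lemma}

\begin{proof}
Outside such a set, $\mu$ is smooth near $B$. Let $z^*$ minimize $F_B$. For a constant matrix $H\in\sym_l$ and all $z\in\T$,
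\[
 \mu(B+H)\le F_B(z)+z^THz .
\]
Taking $z=z^*$ shows that the derivative of $\mu$ in direction $H$ is $z^{*T}Hz^*$. Thus there is a constant $M$ with $\mu(B+H)\ge\mu(B)+z^{*T}Hz^*-M\langle H,H\rangle$ for small $H$. Combining both inequalities for $H=s(z^*z^{*T}-zz^T)$ gives
\[
 F_B(z)-\mu(B)\ge2(s-Ms^2)\gamma(z).
\]
A small fixed $s>0$ yields the second condition in \eqref{eq:regular}.

Let $c=c_B(z^*)$. Since $z^{*T}B(\xi(c))z^*=\mu(B)\le\lambda_{\min}(B(\xi(c)))$, the vector $z^*$ is an eigenvector of $B(\xi(c))$. So if $c\notin\Omega$, then $B$ lies in the projection to $\EE$ of
\[
 \{(B,z,c)\in\EE\times\T\times(D\setminus\Omega)\ :\ c_B(z)=c,\ B(\xi(c))z\in\R z\}.
\]
For fixed $(z,c)$, this imposes one affine condition on each of $B_1,\dots,B_n$, and then $l-1$ independent affine conditions on $B_0$. The pairs $(z,c)$ form a set of dimension at most $(l-1)+(n-1)$. Hence the displayed set has dimension at most $\dim\EE-1$.
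\end{proof}

\begin{lemma}\label{lem:cert}
Let $B$ be regular with $\mu(B)=0$. Then there are $\zeta>0$ and a polynomial matrix $Q(z)$ such that
\[
 z^TB(x)z\equiv\langle Q(z)Q(z)^T,A(x)\rangle+\zeta\gamma(z)\pmod{1-|z|^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reserving a margin.} As $D\ne\emptyset$, the cone $\VV_+$ spans $\VV$. Choose a basis $\ell_0=1,\ell_1,\dots,\ell_n$ of $\VV$ inside $\VV_+$. For $\eta>0$ put
\[
 g_z(x)=z^TB(x)z-\eta\gamma(z)\sum_{i=0}^n\ell_i(x),\qquad \phi(z)=\inf_{S_A}g_z .
\]
The set $c_B(\T)$ is compact in $D$, and $h$ is Lipschitz near it. By \eqref{eq:regular} we can fix $\eta$ so small that, for all $z\in\T$, the linear part $\tilde c(z)$ of $g_z$ lies in $D$ and $\phi(z)\ge\kappa\gamma(z)/2$.

\smallskip\noindent
\emph{Step 2: a smooth certificate.} We claim that there is a smooth matrix function $W$ on $\T$ with $g_z=\langle W(z)W(z)^T,A\rangle$. It suffices to construct $W$ locally. Local solutions $W_j$ can be glued by placing the matrices $\chi_jW_j$ side by side, where the $\chi_j$ are smooth cutoff functions with $\sum_j\chi_j^2=1$.

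Near $\pm z^*$ we have $\tilde c(z)\in\Omega$, and \eqref{eq:select} gives
\[
 g_z=\langle U(\tilde c(z))U(\tilde c(z))^T,A\rangle+\phi(z).
\]
There $\phi$ is smooth and has a nondegenerate minimum with value $0$. By the Morse lemma it is locally a sum of squares of smooth functions. These are absorbed by the diagonal block $1$ of $A$.

At any other point $z_0$ we have $\phi(z_0)>0$ and $\tilde c(z_0)\in D$, so $g_{z_0}$ is an interior point of $\VV_+$. It therefore has positive coordinates in some basis of $\VV$ contained in $\VV_+$. Near $z_0$, the coordinates of $g_z$ in this basis have smooth square roots, and \eqref{eq:dual} yields $W$.

\smallskip\noindent
\emph{Step 3: a polynomial certificate.} Polynomials are dense in $C^2(\T)$, also when finitely many interpolation conditions are imposed. Choose a polynomial matrix $P$ that is $C^2$-close to $W$ and has the same values and first derivatives on $\T$ at $\pm z^*$. Write
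\[
 g_z-\langle PP^T,A\rangle=\sum_{i=0}^nE_i(z)\ell_i(x),\qquad E_i\in\R[z].
\]
On $\T$, each $E_i$ is $C^2$-small and vanishes at $\pm z^*$ together with its differential. The function $\gamma$ is comparable to the squared distance from $\{\pm z^*\}$. So Taylor's theorem gives $|E_i|\le\eta\gamma/2$ on $\T$ if $P$ is close enough to $W$.

Thus $s_i=E_i+\frac34\eta\gamma\ge\frac14\eta\gamma$ on $\T$. By Proposition~\ref{prop:sch}, $s_i$ is a sum of squares modulo $1-|z|^2$, and so is $\gamma$. We have
\[
 z^TBz=\langle PP^T,A\rangle+\sum_{i=0}^ns_i\ell_i+\frac\eta4\gamma\sum_{i=1}^n\ell_i+\frac\eta4\gamma .
\]
Representing each $\ell_i$ by \eqref{eq:dual} proves the lemma with $\zeta=\eta/4$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:finite})]
Choose $\Delta\ne0$ vanishing on the boundary of $\DD$ and on the set from Lemma~\ref{lem:generic}. Let $\Delta(B)\ne0$. If $B\notin\DD$, then $\mu_t=\mu=-\infty$. Otherwise $B$ is regular. Regularity is unaffected by adding multiples of $I_l$, so we may assume $\mu(B)=0$. For large $t$, Lemma~\ref{lem:cert} gives
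\[
 L(z^TBz)\ge\zeta L(\gamma)\ge0\qquad\text{for all }L\in\LL_t(A).
\]
Hence $\mu_t(B)=0$, and evaluation at $(\xi(c_B(z^*)),z^*)$ is optimal.

Now let $L$ be optimal, so that $L(\gamma)=0$. Rotate $z$ so that $z^*=e_1$. Then $L(z_j^2)=0$ for $j\ge2$. By Cauchy--Schwarz, $L(z_jq)=0$ for $j\ge2$ and $\deg q\le2$. Together with \eqref{eq:L3}, this gives $0=L(z^TBz)=e_1^TB(L(x))e_1$. Since $B(L(x))\succeq0$, its least eigenvalue is $0$.
\end{proof}

Because regularity is invariant under adding multiples of $I_l$, the proof also covers generic pencils with $\mu(B)=0$. Asymptotic convergence alone gives no certificate of containment for these.

\subsection{The annulus}\label{sec:annulus}
Let $u=|z|^2$. In \cite{KTT} the sphere may be replaced by $r^2\le u\le R^2$, where $0<r\le R$. The case $r=R$ is a rescaling of ours, so let $r<R$. Condition \eqref{eq:L3} then becomes $L(q^2(u-r^2))\ge0$ and $L(q^2(R^2-u))\ge0$ for $\deg q\le t-1$. Denote the resulting bounds by $\tilde\mu_t$. They approximate $\varrho^2\mu$, where $\varrho=r$ if $\mu\ge0$ and $\varrho=R$ otherwise. Our conclusions persist in the full setting of \cite[Theorem 3.3]{KTT}.

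\begin{prop}
Let $S_A$ be bounded and $r<R$. Then $\varrho^2\mu(B)-\tilde\mu_t(B)=O(t^{-2})$ for every $B$. For all $B$ outside a hypersurface, this difference is zero for large $t$.
\end{prop}

\begin{proof}
Let $\mathcal Q$ be the convex cone generated by all $q^2$, $p^TAp$, $q^2(u-r^2)$ and $q^2(R^2-u)$. For each element of $\mathcal Q$, all feasible $L$ are nonnegative on it once $t$ is large. This quadratic module is Archimedean \cite[proof of Theorem 3.3]{KTT}, so it contains every polynomial that is positive on the feasible set \cite{SH}. It also contains $w=(u-r^2)(R^2-u)$, since
\[
 (R^2-r^2)w=(u-r^2)^2(R^2-u)+(R^2-u)^2(u-r^2).
\]
Put $\mu=\mu(B)$, $C=B-\mu I_l$ and $f=z^TCz$.

For the rate, let $s\ge2$ and $f_s=f+\eps_su\tau_C$. Repeat the averaging of Section~\ref{sec:suff} with a homogeneous optimizer for $\theta(l,1,s)$, of degree $m+1$ with $0\le m\le s-2$. By homogeneity, $\langle K,C\rangle=\alpha u^mf_s$ identically. Lemma~\ref{lem:basic} gives $L(\pi(u)^2u^mf_s)\ge0$ for every polynomial $\pi$ with $2\deg\pi+s\le t$. By Cauchy's estimates, a Taylor polynomial $\pi$ of $u^{-m/2}$ at $R^2$, of degree $O(s)$, makes $\omega=1-\pi^2u^m$ satisfy $|\omega|\le2^{-s}$ on $[r^2,R^2]$. By the Markov--Luk\'acs theorem, $4^{-s}-\omega^2=\sigma_0+\sigma_1w$ with sums of squares $\sigma_0,\sigma_1$ of degree $O(s)$. So $L(\omega^2)\le4^{-s}$ once $t$ exceeds a fixed multiple of $s$, and then
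\[
 L(f_s)\ge L(\omega f_s)\ge-2^{-s}L(f_s^2)^{1/2}.
\]
The values $L(f^2)$ and $L(u^2\tau_C^2)$ are uniformly bounded for large $t$, because $\mathcal Q$ is Archimedean. Taking $s$ proportional to $t$ gives $L(f)\ge-O(t^{-2})$. Finally, $L(z^TBz)=L(f)+\mu L(u)\ge L(f)+\varrho^2\mu$.

For exactness, let $B$ be regular with $\mu\ne0$, which holds outside a hypersurface. Average the identity of Lemma~\ref{lem:cert} for $C$ over $\pm z$, and homogenize the even and odd parts of the squares. This shows $u^mf\in\mathcal Q$ for some $m$. Let $\delta=|\mu|/(R^2-r^2)$. Choose a polynomial $\pi$ that is close to $u^{-m/2}$ in $C^2[r^2,R^2]$ and has the same value and derivative at $\varrho^2$. Then $1-\pi^2u^m=(u-\varrho^2)^2\omega(u)$ with a polynomial $\omega$, and we can make $\omega$ so small that $\omega f+\delta>0$ on the feasible set. Therefore
\[
 z^TBz-\varrho^2\mu=\pi^2u^mf+(u-\varrho^2)^2(\omega f+\delta)+\delta w\in\mathcal Q .\qedhere
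\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Values of the threshold}
Proposition~\ref{prop:value} gives $\theta(l,d,2)=\frac{d+2}{l+2}$. So at the initial step
\[
 \eps(l,d,2)=\frac{l(l-d)}{l(d+1)-2},\qquad\text{and in particular}\quad \eps(l,1,2)=\frac l2 .
\]
For $l=2$ and even $t$, it gives $1+\eps(2,1,t)=1/\cos\frac{\pi}{t+1}$. For fixed $d<l$, the asymptotics of Jacobi zeros \cite[Theorem 8.1.2]{Sz} and monotonicity in $t$ yield
\[
 \lim_{t\to\infty}t^2\eps(l,d,t)=\frac{l}{l-1}\,j^2,
\]
where $j$ is the first positive zero of the Bessel function $J_{(l-d)/2-1}$.

\subsection{A containment that no step certifies}
Let
\[
 A(x)=\diag(x_4+x_1,\ x_4-x_1,\ x_4+x_2,\ x_4-x_2,\ x_4+x_3,\ x_4-x_3).
\]
Then $S_A$ is the cone over a three-dimensional cube, and $A'=A\oplus(1-x_4)$ defines a pyramid.

\begin{prop}\label{prop:example}
For every $d\ge1$ there is a pencil $B$ of size $d+2$ such that $(A,B)$ and $(A',B)$ are $d$-positive and have $\mu=0$, while
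\[
 \mu_t(A,B)=-\infty\quad\text{and}\quad\mu_t(A',B)<0\qquad\text{for all }t .
\]
\end{prop}

So the exceptional sets in Theorems~\ref{thm:rate} and~\ref{thm:finite} are needed. Since $A'$ has size $k=7$ and $d$ is arbitrary, $(k+2-t)$-positivity does not imply success of step $t$. In particular, for maps defined on subspaces, it is $l$-positivity rather than $k$-positivity that guarantees complete positivity. The proof appends a zero row and column, a device used for copositive matrices by Laurent and Vargas \cite{LV}.

\begin{proof}
Let $m=d+1$. Let $Z_1,Z_2\in\sym_m$ be the matrices of the permutations $(12)(34)\cdots$ and $(23)(45)\cdots$, and put $Z_3=I-2e_1e_1^T$ and $Z_4=I$. These are involutions, so $\sum_iZ_i\otimes A_i\succeq0$. A subspace invariant under $Z_3$ contains $e_1$ or is orthogonal to it. Hence the only common invariant subspaces are $0$ and $\R^m$.

Let $\mathcal K$ be the convex cone generated by the tuples $W\in\sym_m^4$ with $W_4\pm W_i\succeq0$ for $i\le3$ and $\rank W_4\le d$. It is closed, because the generators with $\tr W_4=1$ form a compact set. Suppose that $Z$ is a sum of generators. Each summand satisfies $0\preceq W_4\pm W_i\preceq I\pm Z_i$, so $W_4\pm W_i$ is supported on an eigenspace of $Z_i$. Thus $W_4$ commutes with all $Z_i$. Its kernel is a nonzero invariant subspace, so $W_4=0$. This contradicts $Z_4=I$.

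By separation there are $C_i\in\sym_m$ with $\sum_i\langle C_i,W_i\rangle\ge0$ on $\mathcal K$ and $\sum_i\langle C_i,Z_i\rangle<0$. If $X_i\in\sym_d$ satisfy $\sum_iX_i\otimes A_i\succeq0$, then $(VX_iV^T)_i\in\mathcal K$ for all $V\in\R^{m\times d}$, and hence $\sum_iX_i\otimes C_i\succeq0$. So with $B(x)=(\sum_ix_iC_i)\oplus0$, both pairs are $d$-positive and have $\mu=0$.

Use the coordinates $y\mapsto(y,\sqrt{1-|y|^2})$ on $\T\subseteq\R^{m+1}$ near $y=0$, and define
\[
 \Lambda\Big(\sum_{i=1}^4x_ig_i\Big)=\frac12\sum_{i=1}^4\langle Z_i,\nabla_y^2g_i(0)\rangle+Mg_4(0)+\delta\int g_4\,d\sigma .
\]
Then $\Lambda(z^TBz)=\sum_i\langle Z_i,C_i\rangle+\delta\tr(C_4)/(m+1)$, which is negative for a small fixed $\delta>0$. For $p\in\R[z]_{t-1}^6$, the terms of $\Lambda(p^TAp)$ with two first derivatives of $p$ have a nonnegative sum, since $\sum_iZ_i\otimes A_i\succeq0$. The terms with a second derivative are bounded in total by $c_t|p(0)|\,\|p\|_{L^2(\sigma)}$, for a constant $c_t$ independent of $p$. As $A_4=I$,
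\[
 \Lambda(p^TAp)\ge M|p(0)|^2-c_t|p(0)|\,\|p\|_{L^2(\sigma)}+\delta\|p\|_{L^2(\sigma)}^2 .
\]
This is nonnegative for $M=c_t^2/(4\delta)$, and Lemma~\ref{lem:extend} completes the proof.
\end{proof}

\end{document}
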